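\documentclass[times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Ek}{\mathrm{E}_k}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\prob}[1]{\Pr\left\{#1\right\}}

\begin{document}

\begin{frontmatter}
\title{Selecting a number of voters when classifiers err independently}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An ensemble can classify each example by a majority vote of $v$ of its $m$ classifiers, drawn at random without replacement. If errors may be dependent, then any odd $v$ can be best. We determine which numbers can be best if errors are independent. The answer depends on the lead $s$: the expected number of correct classifiers minus the expected number of incorrect ones. If $s \geq \frac{m-1}{m+3}$, then adding voters never hurts, and this threshold is exact. If $0<s<1$, then the numbers that can be best are those above $\frac{4s}{(1+s)^2}(m+1)$, to within five voters. We also show that adding voters never hurts if the average error rate stays below one half when the worst classifier is counted twice. These results strengthen the jury theorems of Berend and Sapir and of Boland.
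\end{abstract}
\end{frontmatter}

\section{Introduction}
The usual argument for voting ensembles \citep{lam97,dietterich00} is the jury theorem of \citet{condorcet85}: if voters err independently, at a common rate below one half, then larger majorities are more accurate. With dependent errors, accuracy can rise and then fall \citep{chen24}. \citet{liu26} classifies the possible curves for infinitely exchangeable errors. For voters drawn without replacement from a finite ensemble, \citet{bax21} shows that every odd number of voters can be optimal, and gives examples with $m=101$ classifiers and average error rate $0.3$. His construction is free to choose any distribution for the number of classifiers in error.

This paper asks which numbers of voters can be optimal if the classifiers err independently but have unequal error rates. The strongest earlier result we know is by \citet{berend05}, who extend \citet{benyashar00} to show that adding voters helps if \emph{every} classifier is better than chance. If only the average error rate $p$ is restricted, then \citet{boland89} shows that using all voters is at least as good as using one when $p \leq \frac12-\frac1{2m}$, and \citet{owen89} find the best and worst ensembles for the full vote. Those two papers do not compare intermediate numbers of voters. \citet{berend07} give necessary and sufficient conditions for a larger random subcommittee to be better, allowing dependence.

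We give a single condition that covers both approaches: the average error rate is below one half with the worst classifier counted twice. We then find the exact threshold in terms of $p$ alone, and describe what happens beyond it. For example, with 101 independent classifiers, all should vote whenever $p \leq 0.495$. As $p$ moves from there to one half, the smallest number of voters that can be optimal falls from 101 to one, along an explicit curve.

The step from $m-2$ to $m$ voters compares two adjacent probabilities for a sum of independent trials, so that step is covered by the work of \citet{darroch64} and \citet{samuels65} on modes. Our contribution concerns all the other steps. We use a reduction due to \citet{hoeffding56} and standard facts about generating polynomials with real roots; \citet{tang19} survey this background.

Section \ref{sec_fewer} shows that independence allows any ranking of the numbers of voters if $p$ is close enough to one half. Section \ref{sec_weight} expresses the effect of adding two voters as the lead of a smaller independent ensemble. Section \ref{sec_help} proves the two conditions for more voters to help, and Section \ref{sec_opt} identifies the possible optimal numbers for smaller positive leads. Section \ref{sec_dep} discusses dependence and open questions.

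\section{Can fewer independent voters do better?} \label{sec_fewer}
Let $m \geq 3$ be odd. Classifier $j$ errs with probability $p_j$, and errors are independent until Section \ref{sec_dep}. Let $\xi_j$ be $1$ if classifier $j$ is correct and $-1$ if not. Call $x_j = \E\xi_j = 1-2p_j$ its \emph{edge}. Define the \emph{margin} $Z$ and the \emph{lead} $s$ by
\begin{equation}
Z = \sum_{j=1}^m \xi_j, \qquad s = \E Z = m(1-2p),
\end{equation}
where $p$ is the average of the $p_j$. The support of $Z$ is a set of consecutive odd integers. For odd $v$, let $R(v)$ be the error rate of the majority of $v$ classifiers drawn uniformly without replacement.

Suppose two classifiers are perfect and three have error rate $q$. Then $R(1)=0.6q$, $R(3)=0.9q^2-0.2q^3$, and $R(5)=q^3$. For $q=0.8$ these are $0.48$, $0.4736$, and $0.512$. So three voters can beat both extremes, even though errors are independent and the average classifier is better than chance. Near chance, in fact, anything can happen:

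\begin{theorem} \label{thm_any}
For each odd $m$ there is an $\epsilon>0$ such that every sequence of $\frac{m+1}{2}$ numbers within $\epsilon$ of $\frac12$ equals $R(1), R(3), \ldots, R(m)$ for some independent ensemble.
\end{theorem}

\begin{proof}
Let $e_l$ be the elementary symmetric polynomial of degree $l$. The majority of $v$ signs is odd and symmetric, so it has a multilinear expansion $\sum_{l \text{ odd}} \gamma_{v,l}\, e_l$. The top coefficient $\gamma_{v,v}$ is the mean, over uniform signs, of the majority times the product of the signs. Averaging over the last sign leaves only the cases in which the others are tied, so $\gamma_{v,v} = (-1)^{(v-1)/2}\,2^{1-v}\binom{v-1}{(v-1)/2} \neq 0$. By independence,
\begin{equation}
1-2R(v) = \sum_{l \text{ odd},\; l \leq v} \gamma_{v,l} \binom{v}{l} \binom{m}{l}^{-1} e_l(x_1,\ldots,x_m).
\end{equation}
This is an invertible triangular system. So it suffices to realize all sufficiently small values of $e_1, e_3, \ldots, e_m$.

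Start with distinct edges in $(-1,1)$, placed symmetrically about zero. The polynomial $\prod_j (t+x_j)=\sum_l e_l\, t^{m-l}$ has simple roots, and $e_l=0$ for odd $l$. After any sufficiently small real change to those coefficients, the roots are still real and in $(-1,1)$. Use their negatives as the edges.
\end{proof}

So every ranking of the numbers of voters occurs for some independent ensemble with $p<\frac12$. The rest of the paper measures how small the lead must be for fewer voters to win.

\section{A reweighting to analyze voting} \label{sec_weight}
Fix an odd $v \leq m-2$, and set
\begin{equation}
k = \frac{v+1}{2}, \qquad M = m-2k, \qquad N = m+2, \qquad c = N-M = v+3.
\end{equation}
Write $(y)_k = y(y-1)\cdots(y-k+1)$. For odd $z$ with $|z| \leq m$, define
\begin{equation} \label{g_def}
g_k(z) = \left(\frac{m+z}{2}\right)_k \left(\frac{m-z}{2}\right)_k = \prod_{l=0}^{k-1} \frac{(m-2l)^2-z^2}{4}.
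\end{equation}
This weight is even, nonincreasing in $|z|$, positive for $|z| \leq M$, and zero otherwise.

\citet[proof of Theorem 3]{bax21} shows that if $i$ classifiers are in error, then going from $v$ to $v+2$ voters changes the error rate by
\begin{equation}
\binom{m}{v}^{-1} \frac{(i)_k\,(m-i)_k}{((k-1)!)^2} \cdot \frac{2i-m}{k(m-v)(m-v-1)}.
\end{equation}
Since $Z=m-2i$, the gain $R(v)-R(v+2)$ is a positive multiple of
\begin{equation}
D_k = \E[Z g_k(Z)].
\end{equation}
Also set $g_0=1$, so that $D_0=s$.

If $\E g_k(Z)>0$, define the reweighted expectation $\Ek f(Z) = \E[f(Z)g_k(Z)]/\E g_k(Z)$. Adding two voters helps exactly when $\Ek Z>0$. We will study the break-even case, $\Ek Z=0$, using
\begin{equation}
V = \Ek Z^2, \quad T = \Ek Z^3, \quad U = \Ek Z^4, \quad \eta = \frac{V}{M}, \quad \delta = 1-\eta.
\end{equation}
These moments can be bounded because reweighting preserves independence, in the following sense:

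\begin{theorem} \label{thm_weight}
Suppose $\E g_k(Z)>0$. Under $\Ek$, $Z$ is distributed as the margin of $M$ independent classifiers with edges between $\min_j x_j$ and $\max_j x_j$. If also $D_k=0$, then $0<\eta \leq 1$, and
\begin{gather}
T \geq 2(M-V)\min_j x_j, \label{T_low}\\
|T| \leq 2V\delta, \qquad 0 \leq (3M-2)V-U \leq 3MV\delta. \label{TU}
\end{gather}
\end{theorem}

\begin{proof}
Let $A$ and $B$ count the correct and incorrect classifiers, and let
\[
P(t,u) = \E[t^A u^B] = \prod_j \big((1-p_j)t+p_j u\big).
\]
Then $\partial_t^k \partial_u^k P = \E[g_k(Z)\,t^{A-k}u^{B-k}]$, and $(A-k)-(B-k)=Z$. If every $p_j$ is in $(0,1)$, then $P$ is a positive multiple of a product of factors $t+o_j u$, where $o_j=p_j/(1-p_j)$. By Rolle's theorem, $\partial_t$ maps such a product to a positive multiple of another, with one factor fewer and with odds $o_j$ in the same range. The same holds for $\partial_u$, using the reciprocal odds. This proves the first claim for such ensembles. The rest follow by continuity and compactness.

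Let $y_1, \ldots, y_M$ be the new edges. If $D_k=0$, then they sum to zero, and adding cumulants gives
\[
V = \sum (1-y_j^2), \quad T = 2\sum y_j^3, \quad U = 3V^2+\sum (1-y_j^2)(6y_j^2-2).
\]
So $\sum y_j^2 = M-V = M\delta$, which gives $\eta \leq 1$ and (\ref{T_low}). Also $V \geq 1$, since $Z$ is odd. Expanding $\sum (1 \mp y_j)(y_j \pm \delta)^2 \geq 0$ gives $|\sum y_j^3| \leq M\delta(1-\delta)$, which is the bound on $|T|$.

Next, $U \geq 3V^2-2V = (3M-2-3M\delta)V$. For the other direction, $\sum (1-y_j^2)^2 \geq V^2/M$ gives $U/V \leq 4+(3M-6)\eta$. This is at most $3M-2$ if $M \geq 3$. If $M=1$, then $U=V=1$.
\end{proof}

To reach the break-even case, we \emph{scale the odds}: for each classifier with $0<p_j<1$, multiply its odds of being correct by the same $\theta>0$. Edges are nondecreasing in $\theta$. Up to normalization, $\prob{Z=z}$ is multiplied by $\theta^{z/2}$. So if the support of $Z$ meets $[1,M]$, then $D_k>0$ for large $\theta$. If it meets $[-M,-1]$, then $D_k<0$ for small $\theta$.

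We will also add one classifier to the ensemble. For even $w$ with $|w| \leq m+1$, let $h(w) = 4\left(\frac{m+1+w}{2}\right)_{k+1}\left(\frac{m+1-w}{2}\right)_{k+1}$. For $\xi = \pm 1$, separating one factor from each falling factorial gives
\begin{equation} \label{h_id}
h(z+\xi) = g_k(z)(N+\xi z)(M-\xi z) = g_k(z)\,(MN-z^2-c\,\xi z).
\end{equation}

\section{When more voters help} \label{sec_help}
\subsection{Counting the worst classifier twice}
Let $\alpha = \max(0, -\min_j x_j)$, which measures how far the worst classifier falls below chance. The lead needed for more voters to help is at most $\alpha$, regardless of how many classifiers are that bad.

\begin{theorem} \label{thm_twice}
For odd $v \leq m-2$, if
\begin{equation}
s > \frac{v+3}{m+1}\,\alpha,
\end{equation}
then $R(v+2)<R(v)$, unless both are zero. In particular, this conclusion holds for every such $v$ if
\begin{equation} \label{twice}
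\frac{p_1+\cdots+p_m+\max_j p_j}{m+1} < \frac12.
\end{equation}
\end{theorem}

\begin{proof}
Since $s>0$, the support of $Z$ has a positive element. If $\E g_k(Z)=0$, then the whole support lies above $M$. Then fewer than $k$ classifiers ever err together, and both error rates are zero.

Otherwise the support meets $[1,M]$. Suppose $D_k \leq 0$. Scaling the odds upward does not decrease $s$ or increase $\alpha$, so we may assume $D_k=0$.

Add an independent vote $\xi_0$ with edge $x_0=\min_j x_j$. Let $W=Z+\xi_0$ and $W_j=W-\xi_j$. By (\ref{h_id}),
\begin{equation} \label{cov_j}
\Cov(\xi_j,h(W)) = -c\,(1-x_j^2)\,\E[W_j\, g_k(W_j)].
\end{equation}
We claim this is nonnegative for $j=0, \ldots, m$. It is zero if $|x_j|=1$. It is zero for $j=0$, since $W_0=Z$.

For any other $j$, let $f$ be the probability mass function of $Z-\xi_j$. The support of $Z$ contains that of $W_j$, and on the support of $Z$,
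\[
L(z) \equiv \frac{\prob{W_j=z}}{\prob{Z=z}} = \frac{(1+x_0)f(z-1)+(1-x_0)f(z+1)}{(1+x_j)f(z-1)+(1-x_j)f(z+1)}.
\]
Since $x_0 \leq x_j$, this is a nondecreasing function of $f(z+1)/f(z-1) \in [0,\infty]$. That ratio is nonincreasing in $z$, because sums of independent trials have log-concave distributions. So $L$ is nonincreasing, and
\[
\frac{\E[W_j\, g_k(W_j)]}{\E g_k(Z)} = \Ek[Z L(Z)] \leq \Ek Z \cdot \Ek L(Z) = 0.
\]
This proves the claim.

Summing over $j$ gives $\Cov(W,h(W)) \geq 0$. We can also compute this covariance from (\ref{h_id}), using $\Ek Z=0$:
\[
\frac{\E h(W)}{\E g_k(Z)} = MN-V, \qquad \frac{\E[W h(W)]}{\E g_k(Z)} = -T+x_0(MN-V)-c\,x_0V.
\]
Since $\E W=s+x_0$, it follows that $s(MN-V) \leq -T-c\,x_0V$. Now use $V \leq M$ and (\ref{T_low}):
\[
sM(m+1) \leq s(MN-V) \leq 2\alpha(M-V)+c\,\alpha V \leq c\,\alpha M.
\]
As $c=v+3$, this contradicts the hypothesis. Finally, (\ref{twice}) is equivalent to $s>\alpha$, and $v+3 \leq m+1$.
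\end{proof}

The case $\alpha=0$ contains the theorem of \citet{berend05}. To see that the second count of the worst classifier is needed, take $n>\frac m2$ classifiers with error rate $q \in (0,1)$, and make the rest perfect. Comparing adjacent binomial probabilities gives
\begin{equation} \label{binom_mode}
\prob{Z=-1}>\prob{Z=1} \iff \frac{(n+1)q}{m+1}>\frac12.
\end{equation}
For $v=m-2$ we have $M=1$, so the left side says that $R(m)>R(m-2)$. For these ensembles, then, the last two voters hurt as soon as the left side of (\ref{twice}) exceeds one half.

\subsection{The exact threshold for the lead}
Now suppose we know only the average error rate. We will use the following result of \citet{hoeffding56}. For any function $f$, among independent ensembles with given $m$ and $s$, the minimum of $\E f(Z)$ is attained by one in which all edges other than $\pm1$ are equal. In particular, this applies to $D_k$.

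We first analyze a family that includes the essential cases. Call an ensemble \emph{plain} if, for some $n>\frac m2$ and $0<q' \leq q<1$, it has $n-1$ classifiers with error rate $q$, one with error rate $q'$, and $m-n$ perfect ones. Exclude the ensemble in which all $m$ error rates are $\frac12$. Let
\[
d(z)=\prob{Z=z}-\prob{Z=-z}, \quad\text{so that}\quad D_k = \sum_{z>0} z\,d(z)\,g_k(z).
\]
For a plain ensemble, once adding voters stops helping, it never helps again:

\begin{theorem} \label{thm_plain}
For a plain ensemble, $d(z) \geq 0$ implies $d(z+2)>0$, for odd $z$ from $1$ to $m-2$. Also, $D_k \geq 0$ implies $D_{k-1}>0$, for $1 \leq k \leq \frac{m-1}{2}$.
\end{theorem}

\begin{proof}
For $0 \leq i \leq n$, the probability of $i$ errors is
\[
\binom ni q^i(1-q)^{n-i}\left[\frac{n-i}{n}\cdot\frac{1-q'}{1-q}+\frac in\cdot\frac{q'}{q}\right].
\]
The bracket is constant if $q'=q$. Otherwise it is a positive multiple of $l_0-i$ for some real $l_0>n$. Also, $\binom ni = \binom mi \prod_{l=n+1}^m (1-i/l)$. So for $0<z \leq 2n-m$,
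\[
\ln\frac{\prob{Z=z}}{\prob{Z=-z}} = z\ln\frac{1-q}{q}+\sum_l \ln\frac{2l-m+z}{2l-m-z},
\]
where the sum has one term for each of $l=n+1,\ldots,m$, and one more for $l_0$ if $q'<q$. The right side vanishes at $z=0$. On $[0,2n-m]$ it is either strictly convex or linear with nonzero slope. So once it is nonnegative at a positive $z$, it is positive afterward. For $z>2n-m$, we have $\prob{Z=-z}=0<\prob{Z=z}$. This proves the first claim.

If $D_k \geq 0$, then the least positive odd $z_0$ with $d(z_0) \geq 0$ is at most $M$. By (\ref{g_def}), $g_k=g_{k-1}u$, where $u(z)=((M+2)^2-z^2)/4$. So
\[
u(z_0)D_{k-1}-D_k = \sum_{z>0} z\,d(z)\,g_{k-1}(z)\,\big(u(z_0)-u(z)\big).
\]
Every term is nonnegative, and the term for $z_0+2$ is positive. Since $u(z_0)>0$, we get $D_{k-1}>0$.
\end{proof}

\begin{theorem} \label{thm_threshold}
If $s \geq \frac{m-1}{m+3}$, then $R(1) \geq R(3) \geq \cdots \geq R(m)$. For every $s$ with $0 \leq s<\frac{m-1}{m+3}$, some independent ensemble with lead $s$ has $R(m-2)<R(m)$.
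\end{theorem}

\begin{proof}
Fix $k$. To show $D_k \geq 0$, by Hoeffding's result we may assume that $n$ classifiers have a common error rate $q \in (0,1)$ and the others contribute a constant $b$ to the margin. If $Z$ is always positive, there is nothing to prove. Otherwise $Z$ takes both signs, so $n>|b|$. Let $m'=n+|b|$, which is odd and at most $m$. Then $n>\frac{m'}{2}$.

If $b \geq 0$, then $Z$ is the margin of a plain ensemble of size $m'$. If $d(1)<0$, then (\ref{binom_mode}) would give
\[
s = m'-2nq < \frac{m'+1}{n+1}-1 \leq \frac{m'-1}{m'+3} \leq \frac{m-1}{m+3}.
\]
So $d(1) \geq 0$. By Theorem \ref{thm_plain}, $d(z) \geq 0$ for all $z>0$, and $D_k \geq 0$.

If $b<0$, then $-Z$ is the margin of a plain ensemble of size $m'$. So there is an odd $z_0 \leq m'$ with $d(z) \geq 0$ for $0<z<z_0$ and $d(z) \leq 0$ for $z \geq z_0$. Since $g_k$ is nonincreasing in $|z|$,
\[
D_k \geq g_k(z_0)\sum_{z>0} z\,d(z) = g_k(z_0)\,s \geq 0.
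\]

For the second claim, use (\ref{binom_mode}) with $n=\frac{m+1}{2}$ and $q=\frac{m-s}{m+1}$.
\end{proof}

Replacing each $p_j$ by $1-p_j$ changes $s$ to $-s$ and $R$ to $1-R$. So a single voter is optimal if $s \leq -\frac{m-1}{m+3}$. In particular, an intermediate number of independent voters can beat both extremes only if $p$ is within $\frac1{2m}$ of one half.

\section{Optimal numbers of voters for small leads} \label{sec_opt}
For $0<s \leq 1$, define the increasing function
\begin{equation}
\phi(s) = \frac{4s}{(1+s)^2}.
\end{equation}
This section shows that $\phi(s)(m+1)$ separates the numbers of voters that cannot be optimal from those that can, to within five voters, for every $m$ and every $s \in (0,1)$. Both directions use the following relations at the break-even point. They come from an identity for the binomial distribution, of the kind used in the method of \citet{stein86}.

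\begin{theorem} \label{thm_even}
Suppose $n \geq 1$ classifiers have edge $-a \in (-1,1)$ and the others have edges $\pm1$. Suppose $0<s \leq 1$, $\E g_k(Z)>0$, and $D_k=0$. Let $\rho=\frac{c+1}{N}=\frac{v+4}{m+2}$. Then
\begin{equation} \label{even1}
s(m+1) \leq \eta\,(ca+2\delta),
\end{equation}
and there is a $\beta \geq a+\frac sm$ such that
\begin{equation} \label{even2}
\delta\left(1-\frac{3\eta}{m}\right) \leq \beta(1-\rho\eta) \leq \delta\left(1+\frac{2(c+2)\eta}{mN}\right).
\end{equation}
If no classifier has edge $-1$, then we can take $\beta=a+\frac sm$, and $a=s+\delta$.
\end{theorem}

\begin{proof}
The classifiers with edges $\pm1$ contribute the constant $b=s+na$ to the margin. Add an independent vote $\xi_0$ with edge $-a$, and let $W=Z+\xi_0$. It is exchangeable with the other $n$ random votes, so for any function $f$,
\begin{equation} \label{exch}
\E[(Z-b-n\xi_0)f(W)] = 0.
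\end{equation}
Suppose $f(z+\xi)=g_k(z)(F_0(z)+\xi F_1(z))$. Let $S=n(1-a^2)-as$. Averaging (\ref{exch}) over $\xi_0$ gives
\begin{equation} \label{stein}
\Ek[(Z-s)F_0(Z)-aZF_1(Z)] = S\,\Ek F_1(Z).
\end{equation}

First take $f=h$. By (\ref{h_id}), $F_0=MN-z^2$ and $F_1=-cz$. Then (\ref{stein}) says that $s(MN-V)=caV-T$. Divide by $M$, and use $\eta \leq 1$ and (\ref{TU}), to get (\ref{even1}).

Next take $f(w)=w\,h(w)$. Now $F_0=z(MN-c-z^2)$ and $F_1=MN-(c+1)z^2$. With $\lambda=(c+1)a+s$, (\ref{stein}) says that
\[
S\,MN(1-\rho\eta) = (MN-c)V-U+\lambda T.
\]
Note that $MN-c = mN(1-\rho)+(3M-2)$. Set $\beta=1-S/m$, and divide by $mMN$ to get
\[
\beta(1-\rho\eta) = \delta-\frac{(3M-2)V-U+\lambda T}{mMN}.
\]
We have $|\lambda| \leq c+2$. So by (\ref{TU}), the numerator is at least $-2(c+2)V\delta$ and at most $(3M+2(c+2))V\delta$. The latter is at most $3NV\delta$, because $c \geq 4$. This proves (\ref{even2}).

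Since $b \leq m-n$, we have $n(1+a) \leq m-s$. So $S \leq (1-a)m-s$, that is, $\beta \geq a+\frac sm$. If no edge is $-1$, these are all equalities.

In that case, also apply (\ref{exch}) to $f(w)=h(w)/(m+1-w)$, with $f(m+1)=0$. By (\ref{h_id}), the expression inside the expectation is $-g_k(Z)(N+Z)(M-Z)$ if $\xi_0=1$, and $g_k(Z)(Z+2n-m)(M+Z)$ if $\xi_0=-1$. So
\[
(1-a)(MN-V) = (1+a)\big(V+(2n-m)M\big).
\]
Substituting $n(1+a)=m-s$ gives $\eta=1-a+s$, or $a=s+\delta$.
\end{proof}

The upper bounds in Theorem \ref{thm_even} rule out small numbers of voters:

\begin{theorem} \label{thm_lower}
Let $0<s<1$. For every independent ensemble with lead $s$, and every odd $v<\phi(s)(m+1)-5$, we have $R(v+2)<R(v)$.
\end{theorem}

\begin{proof}
Suppose $D_k \leq 0$. By Hoeffding's result, we may assume that all edges other than $\pm1$ are equal. Since $0<s<1$, the support of $Z$ contains both $-1$ and $1$. Scale the odds upward until $D_k=0$. The lead does not decrease, and by Theorem \ref{thm_twice} it is still at most one. Since $\phi$ is increasing, the hypothesis on $v$ still holds. So we may assume the conditions of Theorem \ref{thm_even}.

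We have $c+1=v+4 \leq m$, so $c(c+2) \leq m(c+1)$. Since $a \leq \beta$, (\ref{even2}) gives
\[
ca(1-\rho\eta) \leq \delta(c+2\rho\eta).
\]
Multiply (\ref{even1}) by $1-\rho\eta$ and substitute:
\[
s(m+1)(1-\rho\eta) \leq (c+2)\,\eta\,\delta.
\]
Let $\rho_+=\frac{c+2}{m+1}=\frac{v+5}{m+1}$, which exceeds $\rho$. Then $s(1-\rho_+\eta) \leq \rho_+\eta(1-\eta)$, so
\[
s \leq \rho_+\,\eta\,(1+s-\eta) \leq \rho_+\frac{(1+s)^2}{4}.
\]
That is, $v+5 \geq \phi(s)(m+1)$, a contradiction.
\end{proof}

The lower bound in (\ref{even2}) shows that the larger numbers all occur. The ensembles that achieve this combine some perfect classifiers with a majority of bad ones.

\begin{theorem} \label{thm_upper}
Let $0<s<1$. For every odd $v$ with $\phi(s)(m+1)+5<v \leq m$, there is an independent ensemble with lead exactly $s$ for which $v$ is the unique optimal number of voters.
\end{theorem}

\begin{proof}
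Let $\mu=\frac{m-s}{2}$, the required sum of error rates. If every error rate is $\mu/m$, then $d(z)>0$ for all odd $z$ from $1$ to $m$. So every $D_k$ is positive, which settles $v=m$.

Now assume $v \leq m-2$. Then $v \geq 7$ and $m \geq 9$. Let $t=s(1+\frac1m)$. Since $s \leq \phi(s)$, we have $t<1$. As $n$ goes from $m$ down to $\frac{m+1}{2}$, the value $\frac mn-1$ goes from $0$ to $1-\frac{2}{m+1}$, in steps of less than $\frac4m$. So select $n$ in that range with
\begin{equation} \label{n_choice}
\left|\frac mn-1-\frac{1+t}{2}\right| \leq \frac2m.
\end{equation}
This forces $n<m$. Take $n$ classifiers with error rate $\mu/n$, and $m-n$ perfect ones. We first show that this ensemble has $D_k<0$.

Suppose not. Scale the odds downward until $D_k=0$. The ensemble is still plain, and its new lead $s_1$ is at most $s$. By Theorem \ref{thm_plain}, $s_1=D_0>0$. Apply Theorem \ref{thm_even} to it, and let $t_1=s_1(1+\frac1m)$. Then $\beta=\delta+t_1>0$. Also, $n(1+a)=m-s_1$, so
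\[
\beta = \frac mn-1-s_1\left(\frac1n-\frac1m\right).
\]
Hence $\beta<1$, and by (\ref{n_choice}), $\beta$ is within $\frac3m$ of $\frac{1+t}{2}$.

Let $\rho_-=\rho-\frac3m$. Then $\frac{v-1}{m} \leq \rho_-<1$, and $1-\rho\eta \leq (1-\frac{3\eta}{m})(1-\rho_-\eta)$. So (\ref{even2}) gives $\delta \leq \beta(1-\rho_-\eta)$. Substituting $\delta=\beta-t_1$ and $\eta=1+t_1-\beta$,
\[
t_1 \geq \rho_-\,\beta\,(1+t_1-\beta).
\]
Since $\rho_-\beta<1$, this remains true when $t_1$ is increased to $t$. So
\[
t \geq \rho_-\left(\frac{(1+t)^2}{4}-\frac{9}{m^2}\right).
\]
It follows that
\[
\frac{v-1}{m} \leq \rho_- \leq \phi(t)+\frac{36}{m^2} \leq \phi(s)\,\frac{m+1}{m}+\frac4m.
\]
This contradicts $v>\phi(s)(m+1)+5$. So $D_k<0$.

To make $v$ itself optimal, interpolate between the two ensembles. For $q$ from $\mu/m$ to $\mu/n$, set
\[
p_j = \min\big(q,\ \max(0,\ \mu-(j-1)q)\big), \qquad j=1,\ldots,m.
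\]
These ensembles are plain, have lead $s$, and vary continuously with $q$. The first has $D_k>0$ and the last has $D_k<0$. At the infimum of the $q$ with $D_k<0$, we have $D_k=0$, so $D_{k-1}>0$ there by Theorem \ref{thm_plain}. Hence some nearby $q$ has $D_{k-1}>0>D_k$.

For that $q$, Theorem \ref{thm_plain} gives $D_l>0$ for all $l<k$ and $D_l<0$ for all $l \geq k$. So the error rate strictly decreases up to $v$ voters and strictly increases after that.
\end{proof}

For example, let $m=101$. With lead $0.1$, no number of voters up to 27 can be optimal, and every odd number from 39 on can. With lead $0.5$, none up to 85 can, and every odd number from 97 on can. With lead $\frac{25}{26}$ or more, 101 is always optimal.

\section{Dependence and Open Questions} \label{sec_dep}
\subsection{Dependent Errors}
The error curve depends only on the distribution of the margin. So Theorem \ref{thm_lower} and the first claim of Theorem \ref{thm_threshold} hold whenever the number of errors is distributed as a sum of independent trials. That includes the negatively dependent distributions called strongly Rayleigh \citep{borcea09}. If errors are independent given some property of the example, such as its difficulty, then the results apply to each conditional ensemble. In that model, fewer voters can win only if some examples have conditional lead below $\frac{m-1}{m+3}$.

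A little positive dependence is enough to break the theorems. Let $m \equiv 3 \pmod 4$. Take $\frac{m-1}{2}$ independent classifiers with error rate $q \in (0,1)$, include each twice, and add one perfect classifier. The number of errors is even, so $\prob{Z=1}=0<\prob{Z=-1}$. Then $R(m-2)<R(m)$, however small $q$ is.

\subsection{Future Work}
Theorems \ref{thm_lower} and \ref{thm_upper} leave a window of five voters on each side of $\phi(s)(m+1)$. We have not determined the exact cutoff within it.

By Theorem \ref{thm_any}, an error curve can change direction at every step if the lead is small enough. By Theorem \ref{thm_threshold}, it cannot change direction if the lead is one. It would be interesting to bound the number of changes in terms of the lead alone.

Finally, we have determined where fewer voters can win, but not by how much. With $\frac{m+1}{2}$ classifiers of error rate $\frac{m}{m+1}$ and the rest perfect, $R(1)=\frac12$, while $R(m)$ approaches $e^{-1/2} \approx 0.607$ as $m$ grows. We do not know whether any independent ensemble with $p \leq \frac12$ can lose more than $e^{-1/2}-\frac12$ by using all of its classifiers as voters.

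\end{document}
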